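# Differentially Private Fairness–Accuracy Frontiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A company that must not see protected attributes can still obtain a fair classifier from a regulator who holds them, under differential privacy. Existing algorithms ask the company to fix its fairness tolerance first, although a tolerance is normally chosen by looking at the whole fairness–accuracy frontier. We determine the cost of releasing that frontier.

For a class of dimension $d$ and a fixed number of groups, we give an $\epsilon$-differentially private algorithm that returns a group-blind classifier for *every* tolerance $\gamma$ at once. Each is at least as accurate as the best classifier satisfying $\gamma$-equalized odds, and exceeds its tolerance by $\widetilde O((n\epsilon)^{-4d/(5d-1)})$, where $n$ is the size of the smallest group–label cell. The exponent is optimal for linear threshold functions in $\mathbb R^d$, even under approximate privacy and even if only the curve is released. The upper bound rests on a result of independent interest: $T$ adaptive calls to a private cost-sensitive classification oracle can be answered with error $\widetilde O(T^{1/2-1/(2d)}/\epsilon)$, polynomially less than advanced composition gives.

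## 1 Introduction

Checking that a model treats racial groups alike requires data on race, and the company building the model is often not allowed to hold such data. Jagielski et al. (2018) address this conflict with differential privacy. Features and labels are known to the company, protected attributes are known to a regulator, and the trained model must be private with respect to the attributes. Their algorithms take a tolerance $\gamma$ and look for an accurate classifier whose false and true positive rates differ across groups by at most $\gamma$.

It is hard to choose $\gamma$ without knowing what each choice costs in accuracy. The experiments of Jagielski et al. accordingly report *Pareto frontiers*, traced by rerunning the learner for many values of $\gamma$. The privacy parameter attached to such a curve is that of one run. For their post-processing algorithm this is harmless, since one noisy table of counts can serve every $\gamma$. But that algorithm needs the protected attribute at test time and does not compete with the best fair classifier. Their in-processing algorithm has neither drawback, and it reads the attributes afresh on each run.

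We ask: *how accurately can the entire in-processing frontier be released under a single privacy budget?*

**The insufficiency of composition.** A bounded convex curve is determined up to error $\alpha$ by about $\alpha^{-1/2}$ breakpoints. If one point can be computed to accuracy $1/(n\epsilon)$, advanced composition (Dwork et al., 2010) computes all of them to accuracy $\alpha^{-1/4}/(n\epsilon)$. This gives $\alpha\approx(n\epsilon)^{-4/5}$. The calculation charges every individual for every breakpoint, which can be very wasteful.

*Example. Suppose the classifiers on the frontier are known to be thresholds on a single score. To evaluate them, it suffices to count the members of each group between consecutive thresholds. Each individual enters one count, however many thresholds there are.*

In general the classifiers on the frontier are not known beforehand. They must be selected using the protected attributes, and a selection compares all classifiers on all individuals.

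**Our approach: charging for disagreements.** We score each candidate classifier relative to a nearby classifier that has already been selected and evaluated. An individual's attribute then affects the score only if the two classifiers disagree on her. We show that she needs to be charged only when this happens for the candidate that *wins*. We also reweight individuals so that nobody is charged often.

### 1.1 Our Results

Let the class $\mathcal H$ have dimension $d\ge2$, meaning that it induces $O(s^d)$ labelings on any $s$ points. This covers classes of VC dimension $d$ and linear threshold functions in $\mathbb R^d$.

- **A reusable private oracle** (Theorem 3.3). Any $T$ adaptively chosen cost-sensitive problems of the kind arising in fair learning can be solved with additive error $\widetilde O(T^{1/2-1/(2d)}/\epsilon)$, measured in records, under pure differential privacy.
- **The whole frontier** (Theorem 4.3). Classifiers for all tolerances can be released with no excess error and with excess fairness violation $\widetilde O((n\epsilon)^{-4d/(5d-1)})$.
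- **A matching lower bound** (Theorem 4.4). For linear threshold functions and two groups, this rate is optimal up to logarithmic factors in every dimension $d\ge2$.

The optimal exponent is thus $8/9$ in the plane and $6/7$ in $\mathbb R^3$. It is larger than the composition exponent $4/5$ in every finite dimension.

| Method | Tolerances covered | Privacy | Accuracy |
|---|---|---|---|
| In-processing of Jagielski et al., with their parameter $B$ balanced | one | $(\epsilon,\delta)$ | $(n\epsilon)^{-1/4}$ |
| Randomized response on the attributes | all | $\epsilon$ | $n^{-1/2}/\epsilon$ |
| Releasing the counts of every $h\in\mathcal H$ by discrepancy methods | all | $(\epsilon,\delta)$ | $n^{-(d+1)/(2d)}/\epsilon$ |
| Advanced composition over breakpoints | all | $(\epsilon,\delta)$ | $(n\epsilon)^{-4/5}$ |
| **Upper bound, Theorem 4.3** | all | $\epsilon$ | $(n\epsilon)^{-4d/(5d-1)}$ |
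| **Lower bound, Theorem 4.4** | all | $(\epsilon,\delta)$ | $(n\epsilon)^{-4d/(5d-1)}$ |

*Table 1: Rates for two groups, $\Theta(n)$ records and fixed $d$, without logarithmic factors. Rows two to four apply known techniques to the frontier problem.*

All guarantees are in-sample, as in Jagielski et al.; out-of-sample statements would add the usual sampling error. Our algorithm enumerates the labelings of the sample, so it is polynomial for fixed dimension and number of groups but is not oracle-efficient. We do not claim that its dependence on the number of groups is optimal.

### 1.2 Related Work

The model is that of Jagielski et al. (2018), who build on equalized odds (Hardt et al., 2016) and the reduction of Agarwal et al. (2018). Later private fair learners, including those of Alabi (2019), Yaghini et al. (2025) and Xue and Yu (2026), treat a given fairness constraint. Lamy et al. (2019) and Mozannar et al. (2020) randomize the attributes themselves. Stoddard et al. (2014) privately release the ROC curve of a fixed score, which is essentially the example above. We know of no earlier minimax rate for the private fairness–accuracy frontier.

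The exponent $1/2-1/(2d)$ comes from geometric discrepancy (Matoušek, 1999). Muthukrishnan and Nikolov (2012) showed that it governs private halfspace counting. Nikolov, Tang and Ullman (2026) obtain it for counting queries that arrive online, and Nikolov and Tang (2026) study adaptively chosen linear queries. These are the closest results to Theorem 3.3. In them the analyst names the query to be evaluated, whereas our oracle must privately *find* a minimizer over $\mathcal H$. Lemma 3.2 is an online form of the reweighting argument of Chazelle and Welzl (1989). It is akin to the online factorization bound of Nikolov, Tang and Ullman, and we do not claim its consequences for counting as new.

Charging for privacy only on certain outcomes is an idea of Kaplan et al. (2021) and Cohen and Lyu (2023). Fitzsimons (2026) and Zou (2026) recently obtained square-root composition under pure privacy for the selections in private multiplicative weights. Lemma 3.1 adapts Zou's method of perturbing each input coordinate with tiny probability. We add a quadratic penalty, which replaces the number of steps by the number of steps that charge a given individual.

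The count of $\alpha^{-1/2}$ breakpoints is classical (Rote, 1992). Our lower bound starts from a reconstruction argument in the style of Dinur and Nissim (2003) and Muthukrishnan and Nikolov. Its new part embeds halfspace counts into a frontier taken over *all* linear threshold functions.

## 2 Model and Preliminaries

The data are $m$ records $(X_i,A_i,Y_i)$, with features $X_i\in\mathcal X$, protected attribute $A_i\in\{0,\dots,k-1\}$ and label $Y_i\in\{0,1\}$. Features and labels are public. The class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ contains both constant classifiers and induces at most $Cs^d$ labelings on any $s\ge1$ points, for an integer $d\ge2$. We keep one representative of each labeling of the sample, so $|\mathcal H|\le Cm^d$. A randomized classifier is a distribution $Q$ on $\mathcal H$.

### 2.1 Notations

- $N_{ay}(h)=|\{i:A_i=a,\ Y_i=y,\ h(X_i)=1\}|$, and $N(h)\in\mathbb R^{2k}$ is the vector of these counts.
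- $n_{ay}$ is the size of the cell $\{i:A_i=a,\ Y_i=y\}$. Accuracy guarantees assume $n_{ay}\ge n$ for a given $n\ge1$. Privacy guarantees assume nothing.
- $\mathrm{err}(h)$ is the training error. It is public, as is $\tau_0=\min_h\mathrm{err}(h)$.
- $\Delta(h)=\big(N_{ay}(h)/n_{ay}-N_{0y}(h)/n_{0y}\big)_{a\ne0,\,y\in\{0,1\}}$ lists the differences in false and true positive rates. Both $\mathrm{err}$ and $\Delta$ extend linearly to $Q$.
- Constants may depend on $C$ and $d$. The notation $\widetilde O$ also hides powers of the logarithms of $m,k,T,1/\epsilon$ and $1/\beta$.

### 2.2 Fairness

The fairness violation of $Q$ is $\mathrm{viol}(Q)=\|\Delta(Q)\|_\infty$. The *frontier* is
$$f(\gamma)=\min\{\mathrm{err}(Q):\mathrm{viol}(Q)\le\gamma\},\qquad\gamma\ge0.$$

**Definition 2.1 (Accurate Menus and Curves).** A *menu* $(Q^\gamma)_{\gamma\ge0}$ is $\alpha$-accurate if, for all $\gamma\ge0$,
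$$\mathrm{err}(Q^\gamma)\le f(\gamma),\qquad \mathrm{viol}(Q^\gamma)\le\gamma+\alpha.$$
A *curve* $\tilde f:[0,\infty)\to[0,1]$ is $\alpha$-accurate if, for all $\gamma\ge0$,
$$\tilde f(\gamma+\alpha)\le f(\gamma)+\alpha,\qquad f(\gamma+\alpha)\le\tilde f(\gamma)+\alpha.$$

An $\alpha$-accurate menu yields the $\alpha$-accurate curve $\gamma\mapsto\mathrm{err}(Q^\gamma)$. We prove the upper bound for menus and the lower bound for curves.

### 2.3 Differential Privacy

**Definition 2.2 (Dwork et al., 2006; Jagielski et al., 2018).** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP in the protected attributes if
$$\mathbb P[\mathcal M(A)\in O]\le e^\epsilon\,\mathbb P[\mathcal M(A')\in O]+\delta$$
for all features and labels, all events $O$, and all attribute vectors $A,A'$ differing in one entry. When $\delta=0$ it is $\epsilon$-DP.

Throughout, $\epsilon,\beta\in(0,1]$. We use two standard facts. First, for vectors differing in $g$ entries, the inequality holds with parameters $(g\epsilon,\ ge^{g\epsilon}\delta)$. Second, a draw from a finite set $O$ with probability proportional to $\exp(\eta\cdot\text{score})$ has score within $\ln(|O|/\beta)/\eta$ of the maximum with probability at least $1-\beta$ (McSherry and Talwar, 2007).

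## 3 Differentially Private Frontiers: The Oracle

An oracle *query* is a function $\psi:\mathcal H\to\mathbb R$ and a vector $c\in\mathbb R^{2k}$ with $\|c\|_1\le1$. Both may depend on public data and earlier answers. An answer $(h,\widetilde N)$ has *error* $E$ if
$$\psi(h)+\langle c,N(h)\rangle\le\min_{h'\in\mathcal H}\big[\psi(h')+\langle c,N(h')\rangle\big]+E,\qquad\|\widetilde N-N(h)\|_\infty\le E.$$
We first give the privacy accounting and then the oracle. Proofs are in Appendix A.

A *linear selection process* with parameter $\eta$ takes an input $z\in\{0,1\}^{\mathcal I}$ and makes a bounded number of draws. Before each draw, the earlier outcomes determine a finite set $O$ and functions $\omega:O\to\mathbb R$ and $g:O\to[-1,1]^{\mathcal I}$. The process draws $o\in O$ with probability proportional to
$$\exp\Big(\omega(o)+\sum_{j\in\mathcal I}\eta z_jg_j(o)\Big).$$
The draw *charges* $j$ if $g_j(o)\ne0$ for the outcome actually drawn.

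The *masked* process has further parameters $\pi$ and $\theta$. At the start it secretly masks each $j$ independently with probability $\pi$, and gives each masked $j$ a uniform sign $\sigma_j$. In every draw, the term $\eta z_jg_j(o)$ of a masked coordinate is replaced by $\sigma_j\theta g_j(o)-4\theta^2g_j(o)^2$.

**Lemma 3.1 (Privacy by Charging).** *Let $\epsilon_0,\beta_0\in(0,1]$, $\Lambda=\ln\frac{2|\mathcal I|}{\beta_0\epsilon_0}$ and $b\ge16\Lambda$. Suppose every possible sequence of outcomes charges each coordinate at most $b$ times. Set*
$$\pi=\frac{\beta_0}{|\mathcal I|},\qquad\theta=\sqrt{\Lambda/b},\qquad\eta=\frac{\epsilon_0}{10\sqrt{b\Lambda}}.$$
*Then the outcome sequence of the masked process is $\epsilon_0$-DP with respect to changing one coordinate of $z$. With probability at least $1-\beta_0$, no coordinate is masked.*

We apply the lemma to $z_{ia}=\mathbb 1[A_i=a]$, so $|\mathcal I|=mk$. The counts are linear in $z$, since $N_{ay}(h)=\sum_{i:Y_i=y}z_{ia}h(X_i)$. The oracle stores its answers in a tree. Let $J=\lceil(\log_2T)/d\rceil$ and $\Gamma=C_2T^{1-1/d}$, where the constant $C_2\ge1$ is fixed in the proof of Lemma 3.2.

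> **Algorithm 1: DP-tree-oracle**
>
> Give each individual weight $w_i=1/(2m)$. Create a root at level $0$ holding the all-zero classifier, with $\widetilde N=0$. For each of at most $T$ queries $(\psi,c)$:
>
> 1. **Find parents.** The distance between two classifiers is the total weight of the individuals on whom they disagree. For each $h\in\mathcal H$, find the largest $j\in\{1,\dots,J\}$ such that a node of level $j$ is within distance $2^{-j}$ of $h$. Let $\mathrm{par}(h)$ be the earliest such node, or the root if there is no such $j$.
> 2. **Select.** Draw $h$ with probability proportional to
> $$\exp\Big(-\eta\big[\psi(h)+\langle c,\ \widetilde N(\mathrm{par}(h))+N(h)-N(\mathrm{par}(h))\rangle\big]\Big).$$
> 3. **Measure.** For each $(a,y)$, estimate $v_{ay}=N_{ay}(h)-N_{ay}(\mathrm{par}(h))$ by halving $[-m,m]$ a total of $\lceil\log_22m\rceil$ times. At midpoint $x$, draw $\sigma\in\{\pm1\}$ with probability proportional to $\exp(\eta\sigma(v_{ay}-x))$, and keep the upper half if $\sigma=1$ and the lower half otherwise. Let $\tilde v_{ay}$ be the final midpoint.
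> 4. **Update.** Add $h$ as a new child of $\mathrm{par}(h)$, with $\widetilde N(h)=\widetilde N(\mathrm{par}(h))+\tilde v$, and output $(h,\widetilde N(h))$. Let $R$ be the set of individuals on whom $h$ and $\mathrm{par}(h)$ disagree. Multiply $w_i$ by $1+1/(2\Gamma)$ for $i\in R$.
>
> The draws in steps 2 and 3 form one linear selection process. Run its masked version.

**Lemma 3.2 (Few Disagreements).** *Whatever classifiers are selected, each individual belongs to at most $4\Gamma\ln(2m)$ of the sets $R$.*

**Theorem 3.3 (Privacy vs. Accuracy of the Oracle).** *With suitable parameters, Algorithm 1 is $\epsilon$-DP in the protected attributes. For any $T$ adaptively chosen queries, with probability at least $1-\beta$, all its answers have error*
$$E=\widetilde O\left(\frac{T^{1/2-1/(2d)}}{\epsilon}\right).$$

## 4 Differentially Private Frontiers: In-processing

We now trace the frontier using few queries. Since error is public, it is convenient to exchange the axes and work with
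$$\varphi(\tau)=\min\{\mathrm{viol}(Q):\mathrm{err}(Q)\le\tau\},\qquad\tau\in[\tau_0,1].$$
This function is convex and nonincreasing, with values in $[0,1]$. The next two lemmas assume that all oracle answers have error $E$, and that $6E/n\le\xi\le1$. Proofs are in Appendix B.

**Lemma 4.1 (Best Responses).** *After one initial query, the following takes one query. Given $\lambda$ with $\|\lambda\|_1\le1$ and $\mu\ge0$, find an $h$ that minimizes $\mu\,\mathrm{err}(h)+\langle\lambda,\Delta(h)\rangle$ to within $\xi$, and a vector $\widetilde\Delta\in[-1,1]^{2k-2}$ with $\|\widetilde\Delta-\Delta(h)\|_\infty\le\xi$.*

**Lemma 4.2 (One Point).** *The function $\varphi$ is $2m$-Lipschitz. Given $\tau$, using $O(k\log(2m/\xi))$ queries one can compute $Q_\tau$ and $\tilde\varphi(\tau)$ with*
$$\mathrm{err}(Q_\tau)\le\tau,\qquad\varphi(\tau)\le\mathrm{viol}(Q_\tau)\le\tilde\varphi(\tau)\le\varphi(\tau)+4\xi.$$

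> **Algorithm 2: DP-frontier**
>
> Set $\xi=\alpha/22$. Send all queries to one run of Algorithm 1 with budget $T=O(k\xi^{-1/2}\log^2(2m/\xi))$. Abort if more queries are needed.
>
> 1. Starting from $[\tau_0,1]$, process an interval $[l,r]$ by applying Lemma 4.2 at its endpoints and midpoint, reusing earlier results. Split it and process both halves if
> $$r-l>\frac{\xi}{2m}\qquad\text{and}\qquad\frac{\tilde\varphi(l)+\tilde\varphi(r)}2-\tilde\varphi\Big(\frac{l+r}2\Big)>5\xi.$$
> 2. On each unsplit interval, redefine $Q_\tau$ and $\tilde\varphi(\tau)$ by linear interpolation between the endpoints.
> 3. Output the menu $Q^\gamma=Q_{\tau(\gamma)}$, where $\tau(\gamma)$ is the least $\tau$ with $\tilde\varphi(\tau)\le\gamma+\alpha$, or $1$ if there is none.

**Theorem 4.3 (Frontier-Privacy Tradeoff).** *Algorithm 2 is $\epsilon$-DP in the protected attributes. If every cell has at least $n$ records, then with probability at least $1-\beta$ it outputs an $\alpha$-accurate menu, for a choice of*
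$$\alpha=\widetilde O\left(\Big(\frac{\sqrt k}{n\epsilon}\Big)^{\frac{4d}{5d-1}}\right).$$

### 4.1 A Separation: One Point vs. the Whole Frontier

For fixed $k$, Lemma 4.2 uses logarithmically many queries, so one point of the frontier can be found to accuracy $\widetilde O(1/(n\epsilon))$. The whole frontier is polynomially harder, and Theorem 4.3 has the right exponent. This holds for linear threshold functions, the class used in the experiments of Jagielski et al.

**Theorem 4.4 (Lower Bound).** *For every $d\ge2$ there are $c_d,C_d>0$ with the following property. Let $\mathcal H$ be the class of all linear threshold functions on $\mathbb R^d$, and let $k=2$, $n\epsilon\ge C_d$ and $\delta\le1/n$. There are features and labels for $m=4n$ records such that any $(\epsilon,\delta)$-DP algorithm that outputs an $\alpha$-accurate curve with probability at least $2/3$, whenever all four cells have size $n$, must have*
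$$\alpha\ge\frac{c_d\,(n\epsilon)^{-4d/(5d-1)}}{\log^{1/10}(n\epsilon)}.$$

The proof is in Appendix C. It takes $K$ halfspaces whose counts cannot be privately estimated to better than about $K^{1/2-1/(2d)}/\epsilon$. It then adds records that make each of them a vertex of the frontier and keep all other halfspaces from doing better. The padding is about $K^2$ times the size of the hidden signal, so $n\epsilon\approx K^{5/2-1/(2d)}$ and $\alpha\approx K^{-2}$.

## A Appendix for the Oracle

**Proof of Lemma 3.1.** The last claim is a union bound. For privacy, note that $\theta\le1/4$ and $\eta=\theta\epsilon_0/(10\Lambda)\le\theta/4$.

Let $z,z'$ differ only in coordinate $j$. Condition on the masks and signs of all other coordinates, and fix an outcome sequence $(o_s)$. Write $g_s$ for the function $g_j$ used in draw $s$ along this sequence. Let $F(a,y)$ be the probability of the sequence when the term of coordinate $j$ is $ag_s-yg_s^2$. Put
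$$F_0=F(\eta z_j,0),\qquad F_1=F(\eta z_j',0),\qquad\bar F=\tfrac12\big(F(\theta,4\theta^2)+F(-\theta,4\theta^2)\big).$$
It suffices to show that
$$(1-\pi)F_1+\pi\bar F\le e^{\epsilon_0}\big((1-\pi)F_0+\pi\bar F\big).\tag{1}$$

Let $\mathbb E_s$ denote expectation over draw $s$, given the earlier outcomes, at parameters $(\eta z_j,0)$. Let $Z=\sum_s(g_s(o_s)-\mathbb E_sg_s)$. For all $u$ and $y$,
$$\ln\frac{F(\eta z_j+u,y)}{F_0}=\sum_s\Big[ug_s(o_s)-yg_s(o_s)^2-\ln\mathbb E_se^{ug_s-yg_s^2}\Big].\tag{2}$$
With $y=0$, Jensen's inequality gives $F_1\le e^{\eta|Z|}F_0$. This proves (1) if $\eta|Z|\le\epsilon_0$.

Otherwise $|Z|>10\sqrt{b\Lambda}$. Let $\sigma$ be the sign of $Z$, and take $u=\sigma\theta-\eta z_j$ and $y=4\theta^2$. Then $|u|\le1/2$ and $u^2\le y$. Since $e^{v-v^2}\le1+v$ for $|v|\le1/2$, the logarithm on the right of (2) is at most $u\,\mathbb E_sg_s$. The charging assumption gives $\sum_sg_s(o_s)^2\le b$. Hence
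$$F(\sigma\theta,4\theta^2)\ge F_0e^{(\theta-\eta)|Z|-4\Lambda}\ge F_1e^{\theta|Z|/2-4\Lambda}\ge F_1e^{\Lambda}=\frac{2F_1}{\pi\epsilon_0}.$$
So $F_1\le\epsilon_0\pi\bar F$, and the left side of (1) is at most $(1+\epsilon_0)\pi\bar F\le e^{\epsilon_0}\pi\bar F$. ∎

The next proof uses the packing lemma (Haussler, 1995; Matoušek, 1999, Chapter 5). There is a constant $C_1=C_1(C,d)$ such that, for nonnegative weights of total at most $1$ and $r\in(0,1]$, any family in $\mathcal H$ with pairwise distances greater than $r$ has at most $C_1r^{-d}$ members. This weighted form follows from the usual one by duplicating points.

**Proof of Lemma 3.2.** Set $C_2=2^{d+1}C_1+1$. Let $w^t$ be the weights at the start of round $t$, and $R_t$ the disagreement set of that round. We show by induction that the total weight never exceeds $1$. Assume this holds up to the start of round $t$, and consider the nodes created in rounds $1,\dots,t$.

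When a node of level $\ell\le J$ is created, it is at distance greater than $2^{-\ell}$ from all earlier nodes of level $\ell$, by the maximality in step 1. Weights only increase, so these nodes are still separated under $w^t$. There are therefore at most $C_12^{\ell d}$ of them.

A node of level $\ell\le J+1$ created in round $s$ has $w^s(R_s)\le2^{1-\ell}$. For $\ell=1$ this is the bound on total weight, and otherwise it is the definition of the parent. Thus
$$\sum_{s\le t}w^s(R_s)\le\sum_{\ell=1}^J2C_12^{\ell(d-1)}+T2^{-J}\le4C_12^{J(d-1)}+T^{1-1/d}\le\Gamma.$$
The total weight after round $t$ is $\frac12+\frac1{2\Gamma}\sum_{s\le t}w^s(R_s)\le1$, which completes the induction.

If an individual lies in $r$ of the sets, then $(1+\frac1{2\Gamma})^r\le2m$. Hence $r\le4\Gamma\ln(2m)$. ∎

**Proof of Theorem 3.3.** In step 2 the coefficient of $\eta z_{ia}$ is $-c_{aY_i}\big(h(X_i)-\mathrm{par}(h)(X_i)\big)\in[-1,1]$. For the selected $h$ it vanishes unless $i\in R$. In step 3, $z_{ia}$ appears only in the search for $v_{aY_i}$, only if $i\in R$, and with coefficient $\pm\eta$. All other terms are determined by earlier outcomes.

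By Lemma 3.2, we may apply Lemma 3.1 with $\epsilon_0=\epsilon/2$, $\beta_0=\beta/2$ and
$$b=\max\big\{16\Lambda,\ 4\Gamma\ln(2m)\,(1+\lceil\log_22m\rceil)\big\}.$$
Changing one attribute changes two coordinates of $z$, so the oracle is $\epsilon$-DP.

For accuracy it suffices to analyze the unmasked process, at a cost of $\beta/2$ in probability. It makes at most $T'=T(1+2k\lceil\log_22m\rceil)$ draws. With probability at least $1-\beta/2$, every draw has score within $E_0=\ln(2|\mathcal H|T'/\beta)/\eta$ of the best.

On this event a halving step goes the wrong way only if $|v_{ay}-x|\le E_0$. So $v_{ay}$ stays within $E_0$ of the current interval, and $|\tilde v_{ay}-v_{ay}|\le E_0+1$. The tree has depth at most $J+1$, so every stored $\widetilde N$ has error at most $E_1=(J+1)(E_0+1)$. Each score in step 2 is then within $E_1$ of the true objective. The answers therefore have error $E=E_0+2E_1$, and $1/\eta=\widetilde O(T^{1/2-1/(2d)}/\epsilon)$. ∎

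## B Appendix for In-processing

**Proof of Lemma 4.1.** The initial query has $c=0$, with $\psi=0$ on the all-one classifier and $\psi=E+1$ elsewhere. Its answer estimates every $n_{ay}$ to within $E$. Let $\tilde n_{ay}$ be the larger of this estimate and $n$; it is still within $E$ of $n_{ay}$.

Define $\Delta^\circ(h)$ like $\Delta(h)$, but with denominators $\tilde n_{ay}$. Since $N_{ay}(h)\le n_{ay}$, we have $\|\Delta^\circ(h)-\Delta(h)\|_\infty\le2E/n$. Also $\frac n2\langle\lambda,\Delta^\circ(h)\rangle=\langle c,N(h)\rangle$ for a known $c$ with $\|c\|_1\le1$. Query this $c$ with $\psi=\frac n2\mu\,\mathrm{err}$. The answer minimizes the true objective to within $2E/n+4E/n\le\xi$.

Compute $\widetilde\Delta$ from the ratios $\widetilde N_{ay}/\tilde n_{ay}$ and clip it to $[-1,1]$. Its error is at most $4E/n$. ∎

**Proof of Lemma 4.2.** We first describe a public repair step. If $\mathrm{err}(Q)>\tau$, move mass from classifiers of error above $\tau_0$ to one of error $\tau_0$, until the error equals $\tau$. Errors are multiples of $1/m$, so the mass moved is at most $m(\mathrm{err}(Q)-\tau)$. The result $Q'$ satisfies
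$$\mathrm{err}(Q')\le\tau,\qquad\mathrm{viol}(Q')\le\mathrm{viol}(Q)+2m(\mathrm{err}(Q)-\tau)_+.\tag{3}$$
In particular $\varphi$ is $2m$-Lipschitz.

Now run the center-of-gravity method on
$$\Omega_0=\{(\lambda,\mu):\|\lambda\|_1\le1,\ 0\le\mu\le2m\}\subset\mathbb R^{2k-1}.$$
In round $s$, apply Lemma 4.1 at the centroid $x_s$ of $\Omega_{s-1}$ to get $(h_s,\widetilde\Delta_s)$. Define
$$\ell_s(\lambda,\mu)=\langle\lambda,\widetilde\Delta_s\rangle+\mu(\mathrm{err}(h_s)-\tau),\qquad\Omega_s=\{x\in\Omega_{s-1}:\ell_s(x)>\ell_s(x_s)\},$$
and stop if $\Omega_s$ is empty. We have $|\ell_s|\le3m$ on $\Omega_0$. Comparing $h_s$ with a mixture attaining $\varphi(\tau)$ gives $\ell_s(x_s)\le\varphi(\tau)+2\xi$.

A cut through the centroid keeps at most a $1-1/e$ fraction of the volume (Grünbaum, 1960). Put $\rho=\xi/(6m)$. After $O(k\log(1/\rho))$ rounds the remaining volume is below $\rho^{2k-1}\mathrm{vol}(\Omega_0)$. So for every $x\in\Omega_0$, some point $x'\in(1-\rho)x+\rho\Omega_0$ was removed in some round $s$. For that round,
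$$\ell_s(x)\le\ell_s(x')+6m\rho\le\varphi(\tau)+3\xi.$$

Let $Q$ be the mixture of the $h_s$, with weights $Q_s$, that minimizes
$$V=\max_{x\in\Omega_0}\sum_sQ_s\ell_s(x)=\Big\|\sum_sQ_s\widetilde\Delta_s\Big\|_\infty+2m(\mathrm{err}(Q)-\tau)_+.$$
By the minimax theorem, $V\le\varphi(\tau)+3\xi$. Let $Q_\tau$ be the repair of $Q$, and set $\tilde\varphi(\tau)=V+\xi$. The claim follows from (3). ∎

**Proof of Theorem 4.3.** The algorithm reads the attributes only through Algorithm 1, so it is $\epsilon$-DP. For accuracy we may assume $\alpha<1$. Suppose that $6E/n\le\xi$ and that all answers have error $E$.

Call $\frac12(\varphi(l)+\varphi(r))-\varphi(\frac{l+r}2)$ the *defect* of $[l,r]$. Step 1 estimates it to within $4\xi$, so every split interval has defect greater than $\xi$.

*Number of queries.* Fix a depth, and consider the halves of all dyadic intervals at that depth. By convexity, the drops of $\varphi$ across these halves are nonincreasing from left to right. They are nonnegative and sum to at most $1$. In a split interval, the left drop exceeds the right drop by more than $2\xi$. So the $i$-th split interval from the right has left drop greater than $2i\xi$, and at most $\xi^{-1/2}$ intervals are split at this depth. There are $O(\log(2m/\xi))$ depths, so by Lemma 4.2 the budget $T$ suffices.

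*Accuracy.* An unsplit interval has defect at most $9\xi$ or length at most $\xi/(2m)$. In the first case, the chord of $\varphi$ minus $\varphi$ is concave and nonnegative. It is therefore at most twice its midpoint value, so at most $18\xi$. In the second case it is at most $\xi$, by the Lipschitz bound. Since $\mathrm{viol}$ is convex, after interpolation we have, for all $\tau$,
$$\mathrm{err}(Q_\tau)\le\tau,\qquad\mathrm{viol}(Q_\tau)\le\tilde\varphi(\tau)\le\varphi(\tau)+22\xi.$$
As $\varphi(f(\gamma))\le\gamma$, it follows that $\tau(\gamma)\le f(\gamma)$ and $\tilde\varphi(\tau(\gamma))\le\gamma+\alpha$. The menu is thus $\alpha$-accurate.

*Choice of $\xi$.* Theorem 3.3 gives $E=\widetilde O(\sqrt k\,\xi^{-(d-1)/(4d)}/\epsilon)$ with probability at least $1-\beta$. So $6E/n\le\xi$ holds once $\xi^{(5d-1)/(4d)}$ exceeds $\sqrt k/(n\epsilon)$ by a polylogarithmic factor. ∎

## C Appendix for the Separation

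### C.1 Halfspace Counts That Are Hard to Estimate

Let $q$ be odd, and put $K=q^d$ and $D=q^{d-1}$. Write points of $\mathbb R^d$ as $(x,y)$ with height $y\in\mathbb R$. Consider the $K$ hyperplanes
$$y=\langle u,x\rangle/q+t,\qquad u\in[q]^{d-1},\ t\in[q].$$
Fix a vertical line that meets them at distinct heights, and number them $H_1,\dots,H_K$ from bottom to top along it. Let $h_j$ be the indicator of the halfspace below $H_j$.

Let $V=[q]^{d-1}\times[dq]$, so $|V|=dK$. A *site* $v=(x,y)\in V$ has ends $v^\pm=(x,y\pm\frac12)$. No end lies on any $H_j$, because $q$ is odd. Define the matrix $M_{jv}=h_j(v^-)-h_j(v^+)$. This entry is $1$ if $|\langle u,x\rangle/q+t-y|<\frac12$ and $0$ otherwise. Each row has exactly $D$ ones, one for each $x$.

**Lemma C.1.** *There is a real matrix $U$ of operator norm at most $1$ with $\sum_{j,v}M_{jv}U_{jv}\ge c_1K\sqrt D$, where $c_1=3^{1-d}/12$.*

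**Proof.** Write $\mathbf e(s)=e^{2\pi is}$, and set
$$U'_{(u,t),(x,y)}=\mathrm{Re}\int_{1/8}^{1/4}\mathbf e\big(\nu(\langle u,x\rangle/q+t-y)\big)\,d\nu.$$
Where $M$ has a one, this entry is at least $\cos(\pi/4)/8\ge1/12$. So $\sum M_{jv}U'_{jv}\ge KD/12$.

The large sieve inequality (Montgomery and Vaughan, 1973) states that if the numbers $\theta_u$ are $\rho$-separated modulo $1$, then the matrix $(\mathbf e(\theta_ux))_{u,\,x\in[q]}$ has squared norm at most $q+1/\rho$. For $\theta_u=\nu u/q$ with $\nu\in[\frac18,\frac14]$, this is at most $9q$. Taking tensor powers, $F_\nu=(\mathbf e(\nu\langle u,x\rangle/q))_{u,x}$ has norm at most $3^{d-1}\sqrt D$.

For real vectors $a,b$, let $\hat a_u(\nu)=\sum_ta_{ut}\mathbf e(\nu t)$ and $\hat b_x(\nu)=\sum_yb_{xy}\mathbf e(-\nu y)$. By Cauchy–Schwarz and Parseval's identity,
$$a^\top U'b=\mathrm{Re}\int_{1/8}^{1/4}\hat a(\nu)^\top F_\nu\hat b(\nu)\,d\nu\le3^{d-1}\sqrt D\,\|a\|_2\|b\|_2.$$
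Take $U=U'/(3^{d-1}\sqrt D)$. ∎

**Lemma C.2.** *There are $p,c_2>0$, depending only on $d$, such that the following holds for large $K$. Let $z\in\{0,\pm1\}^V$ have independent entries, equal to $1$ and to $-1$ with probability $p/2$ each. Suppose an algorithm is $(8,K^{-1/2})$-DP with respect to changing one entry between $0$ and $\pm1$. Then its output $\hat y$ satisfies $\|\hat y-Mz\|_\infty\le c_2\sqrt D$ with probability less than $0.6$.*

**Proof.** Let $p\le1/2$ be chosen below, and put $c_2=c_1\sqrt p/(6\sqrt d)$. Suppose the probability is at least $0.6$. Consider the events
$$\|z\|_2^2\le2pdK,\qquad\|Mz\|_2^2\le25pKD,\qquad\langle Mz,Uz\rangle\ge\tfrac12c_1pK\sqrt D.$$
The first has probability $1-o(1)$ as $K\to\infty$. The second has probability at least $0.96$ by Markov's inequality. The quadratic form in the third has mean at least $c_1pK\sqrt D$ and variance at most $2p\|M^\top U\|_F^2\le2pKD$, so the third has probability $1-o(1)$. Thus, with probability at least $1/2$, all three hold and $\hat y$ is accurate.

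On that event $\|\hat y\|_2\le B:=6\sqrt{pKD}$, and
$$\langle\hat y,Uz\rangle\ge\tfrac12c_1pK\sqrt D-c_2\sqrt{KD}\sqrt{2pdK}\ge\tfrac14c_1pK\sqrt D.$$
Let $r=U^\top\hat y$ if $\|\hat y\|_2\le B$, and $r=0$ otherwise. Then $\|r\|_2\le B$ always, and
$$\mathbb E\sum_v|z_v||r_v|\ge\tfrac18c_1pK\sqrt D.\tag{4}$$

On the other hand, privacy gives
$$\mathbb E\big[|r_v|\bigm|z_v\ne0\big]\le e^8\,\mathbb E\big[|r_v|\bigm|z_v=0\big]+\frac B{\sqrt K}\le2e^8\,\mathbb E|r_v|+\frac B{\sqrt K}.$$
Since $\|r\|_1\le\sqrt{dK}\,B$, the left side of (4) is at most $6(2e^8\sqrt d+d)\,p^{3/2}K\sqrt D$. This contradicts (4) if $p$ is small enough in terms of $d$. ∎

### C.2 Embedding the Counts in a Frontier

Put $L=\lceil1/\epsilon\rceil$, $G=\sqrt{2D\ln(40K)}$ and $\kappa=\lceil8LG\rceil$.

**Lemma C.3.** *Suppose $n\ge4d\kappa K^2$. There are features and labels for $4n$ records, and an attribute vector $A(z)$ for each $z\in\{0,\pm1\}^V$, such that:*

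1. *All four cells have size $n$.*
2. *Changing an entry of $z$ from $0$ to $\pm1$ changes $4L$ attributes.*
3. *If $\|Mz\|_\infty\le G$, the frontier of the class of all linear threshold functions satisfies*
$$\min_{\gamma\ge0}\big[\gamma+2\lambda_jf(\gamma)\big]=b_j+\frac{2L}{n}(Mz)_j\qquad(j\in[K]),$$
*where $\lambda_j\in[1,3]$ and $b_j$ do not depend on $z$.*

**Proof.** We place records two at a time at a common location. A *group pair* has one record of each label, both in the same group. A *label pair* has one record of each group, both with the same label. At a location $P$, let $s(P)$ be the number of group pairs in group $1$ minus the number in group $0$. Let $w(P)$ be the number of label pairs with label $0$ minus the number with label $1$.

Write $s(h)=\sum_Ph(P)s(P)$ and $w(h)=\sum_Ph(P)w(P)$, extended linearly to mixtures. If all four cells have size $n$, then
$$\mathrm{viol}(Q)=\frac{|s(Q)|}n,\qquad\mathrm{err}(Q)=\frac12+\frac{w(Q)}{2n}.\tag{5}$$
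The data have three parts. The last two do not depend on $z$, and use the fewest pairs that realize the stated values of $s$ and $w$.

*Sites.* Put $2L$ group pairs at each end of each site $v$. Assign to group $1$ the first $L(1+z_v)$ pairs at $v^-$ and the first $L(1-z_v)$ pairs at $v^+$, and assign the rest to group $0$. This gives property 2. The sites contribute $2L(Mz)_j$ to $s(h_j)$, and at most $2dLK$ in absolute value to $s(h)$ for any $h$.

*Line.* On the fixed vertical line choose points $P_0,\dots,P_{K+1}$, on none of the hyperplanes, such that $h_j(P_i)=1$ exactly when $i\le j$. For an integer $R\ge\kappa K^2$ chosen below, set:

| Location | $s$ | $w$ |
|---|---|---|
| $P_0$ | $0$ | $-R$ |
| $P_i$, $1\le i\le K$ | $\kappa(K+i)$ | $-\kappa K$ |
| $P_{K+1}$ | $-\sum_{i=1}^K\kappa(K+i)$ | $\kappa K^2+R$ |

*Gates.* Choose $2d$ generic points on each $H_j$, called centers. Then any $d$ centers of $H_j$ span it, and any $d+1$ centers not all chosen on the same $H_j$ are affinely independent. For the second claim, it is enough that one independent choice exists. Pick the first point off the hyperplane of the last, and each later point off the flat spanned so far. Consequently, a hyperplane containing more than $d$ centers is some $H_j$, and it contains only its own centers.

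Let $W=4LK$. For each center, create a *gate* consisting of a location at distance $\zeta$ directly below it with $w=-W$, and one at distance $\zeta$ directly above it with $w=W$. A gate contributes to $w(h)$ only if $h$ separates its two locations. For small $\zeta$, the gates contribute exactly $-2dW$ to each $w(h_j)$.

We claim that for small enough $\zeta$, every linear threshold function $h$ is of one of two types:

- (a) it agrees with some $h_j$ on the sites and the line, and its gate contribution is at least $-2dW$;
- (b) its gate contribution is at least $-dW$.

Otherwise there are counterexamples for a sequence $\zeta\to0$, each separating more than $d$ gates. Normalize their coefficient vectors, and pass to a subsequence along which these converge and the separated gates are the same. The limit is a nonzero affine function vanishing at more than $d$ centers, so its zero set is some $H_j$. No site end, line point or center of another hyperplane lies on $H_j$. If the limit is positive below $H_j$, late terms are therefore of type (a). If it is positive above $H_j$, late terms are upper halfspaces. Every gate contributes a nonnegative amount to these, so they are of type (b). This contradiction proves the claim.

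*Cell sizes.* The values of $s$ sum to zero, as do those of $w$. So the four cells have the common size
$$2dLK+\sum_{i=1}^K\kappa(K+i)+\kappa K^2+2dKW+R.$$
Since $L\le\kappa/8$, the terms other than $R$ total at most $(3+\frac54d)\kappa K^2\le n-\kappa K^2$. We can thus choose $R\ge\kappa K^2$ to make this size $n$, which gives property 1.

*The minimizer.* Let $\lambda_j=1+(j+\frac12)/K$ and $\Phi_j=s+\lambda_jw$. For $1\le i\le K$, labeling $P_i$ positive adds $\kappa(i-j-\frac12)$ to $\Phi_j$. Labeling $P_0$ positive adds a negative amount, and labeling $P_{K+1}$ positive adds a nonnegative amount. So $h_j$ minimizes the line contribution over all labelings, and every other $h_{j'}$ is worse on the line by at least $\kappa/2$.

Suppose $\|Mz\|_\infty\le G$. The site contributions of $h_j$ and $h_{j'}$ differ by at most $4LG\le\kappa/2$, so $\Phi_j(h)\ge\Phi_j(h_j)$ for all $h$ of type (a). Relative to $h_j$, a classifier of type (b) loses at least $dW=4dLK$ on the gates and gains at most $4dLK$ on the sites. Hence $h_j$ minimizes $\Phi_j$ over all linear threshold functions, and over their mixtures.

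Finally $s(h_j)\ge\kappa K-2LG\ge0$, so $h_j$ also minimizes $|s|+\lambda_jw$. By (5),
$$\min_\gamma\big[\gamma+2\lambda_jf(\gamma)\big]=\min_Q\big[\mathrm{viol}(Q)+2\lambda_j\mathrm{err}(Q)\big]=\lambda_j+\frac{\Phi_j(h_j)}n.$$
The only part of $\Phi_j(h_j)$ that depends on $z$ is $2L(Mz)_j$. ∎

### C.3 Proof of Theorem 4.4

Take the largest odd $q$ with $4d\kappa K^2\le n$. Since $\kappa K^2=\Theta(q^{(5d-1)/2}\sqrt{\log q}/\epsilon)$,
$$q=\Theta\Big(\big(n\epsilon/\sqrt{\log(n\epsilon)}\big)^{2/(5d-1)}\Big).$$
In particular $K$ is large when $C_d$ is large.

Draw $z$ as in Lemma C.2, and run the given algorithm on $A(z)$. We have $4L\epsilon\le8$ and $n\epsilon\ge K^2$, so $4Le^8\delta\le8e^8/K^2\le K^{-1/2}$. By property 2 of Lemma C.3, the output satisfies the privacy hypothesis of Lemma C.2.

By Hoeffding's inequality, $\|Mz\|_\infty\le G$ with probability at least $0.95$. So with probability greater than $0.6$, this holds and the output $\tilde f$ is $\alpha$-accurate. In that case Definition 2.1 gives, for every $j$,
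$$\Big|\inf_\gamma\big[\gamma+2\lambda_j\tilde f(\gamma)\big]-\min_\gamma\big[\gamma+2\lambda_jf(\gamma)\big]\Big|\le(1+2\lambda_j)\alpha\le7\alpha.$$
By property 3, $\tilde f$ then determines $Mz$ to within $7\alpha n/(2L)$ in every coordinate. Lemma C.2 forces $7\alpha n/(2L)>c_2\sqrt D$. Therefore
$$\alpha=\Omega\Big(\frac{q^{(d-1)/2}}{n\epsilon}\Big)=\Omega\Big((n\epsilon)^{-\frac{4d}{5d-1}}\,(\log n\epsilon)^{-\frac{d-1}{10d-2}}\Big).$$
Since $\frac{d-1}{10d-2}\le\frac1{10}$, the theorem follows. ∎
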